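# RANDOM SUMS WITH AN UNKNOWN EVENT DISTRIBUTION: THE EXACT LOCAL MINIMAX EXPONENT FOR SUMMANDS WITH SUPPORT {1, …, M}

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Many counts are totals over events that are not themselves recorded. A hospital may know how many people were injured in a day but not in how many accidents. A server may log customers but not the batches in which they came. Such a total is a random sum $S_N=X_1+\dots+X_N$, where the $X_i$ are independent, identically distributed and independent of $N$. As in Bakouch and Severini (2009), the law of $N$ is called the event distribution and the law of $X_i$ the compounding distribution. The data are independent copies $Y_1,\dots,Y_n$ of $S_N$.

Bakouch and Severini (2009) obtained asymptotically normal estimators of $\theta=E(X_i)$ and $\lambda=E(N)$ when both variance functions are known. They also did so for a compounding distribution on $\{1,\dots,M\}$ when $N$ is Poisson or geometric. The Poisson case has been studied by Buchmann and Grübel (2003, 2004), Coca (2018) and Gugushvili *et al.* (2020). Bøgsted and Pitts (2010) treated other event distributions, and Belomestny *et al.* (2024) found minimax rates in that setting for summands with a density. In all of this work the event distribution is known, is parametric, or has a known variance function.

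Here the event distribution is an infinite-dimensional nuisance parameter, and we determine how much can still be learned. Suppose that $X_i$ has support $\{1,\dots,M\}$, $M\ge2$. Of $N$ we know only that $E(\tau^N)\le L$ and $\Pr(1\le N\le L)\ge1/L$, where $L>\tau\ge1$. The value $\tau=1$ leaves the tail of $N$ unrestricted. Our main result is that, at every such compounding distribution, the local minimax risk is

$$n^{-\kappa/2+o(1)} .$$

The number $\kappa\in[0,1]$ is either zero or a harmonic measure evaluated at a critical value of the generating function of $X_i$. The same exponent governs $\theta$ and, if $\tau>1$, also $\lambda$.

For example, let $M=2$, $\tau=1$ and $a=\Pr(X_i=2)$. Then $a$ can be estimated locally at rate $n^{-1/2}$ if $a>1/3$, and only at a slower polynomial rate if $3-2\sqrt2<a<1/3$. It is not identified if $a<3-2\sqrt2$.

We also construct asymptotically normal estimators. One needs only that $M$ is the largest value of $X_i$ and that the generating function of $N$ is entire and non-constant. Thus, when $M$ is the largest value, the conclusion of theorem 4.2 of Bakouch and Severini (2009) can be reached without the Poisson model.

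Complex analysis was used by Polyanskiy *et al.* (2017) to find sharp exponents for linear functionals of a mixing distribution with a known kernel. In our problem the kernel itself is to be estimated, and we need in addition some facts on composite polynomials, a subject that goes back to Ritt (1922).

Section 2 defines $\kappa$ and gives two lemmas. Section 3 proves the main theorem, and section 4 deals with asymptotic normality.

## 2. SOME PROPERTIES OF THE GENERATING FUNCTIONS

Let $P$, $R$ and $Q$ be the probability generating functions of $Y_i$, $N$ and $X_i$, so that $P=R\circ Q$. Write $q_j=\Pr(X_i=j)$ and $q=(q_1,\dots,q_M)$. We identify polynomials with their coefficient vectors, and $|\cdot|$ is the Euclidean norm. Let $D_s=\{z\in\mathbb C:|z|<s\}$.

*Assumption 1*

The $X_i$ take values in $\{1,\dots,M\}$, where $M\ge2$ is known, and $q_M>0$.

Some condition like $q_M>0$ is needed, because $Y_i$ is always a sum of $Y_i$ ones. Except in section 4.2 we also use the following.

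*Assumption 2*

All of $q_1,\dots,q_M$ are positive.

Under assumption 2, $Q$ can be perturbed in every direction of the space $\mathcal H$ of real polynomials $h$ with $\deg h\le M$ and $h(0)=h(1)=0$. Let $\Omega$ be a domain containing $0$. We call $Q$ *flexible* on $\Omega$ if there are a nonzero $h\in\mathcal H$ and a holomorphic $g$ on $\Omega$ such that

$$h=g\circ Q\quad\text{near }0. \tag{2.1}$$

Otherwise $Q$ is *rigid* on $\Omega$. Rigidity passes to larger domains. Let $\mathcal S$ be the finite set of critical values of $Q$.

*Lemma 2.1*

Under assumptions 1 and 2 the following hold.

1. $Q$ is flexible on $\Omega$ if and only if $Q=A\circ B$ for real polynomials with $\deg A\ge2$, $B(0)=0$ and $B(1)=1$, such that the local inverse of $A$ fixing $0$ extends holomorphically to $\Omega$. In that case (2.1) holds for some $h$ with $h'(1)\ne0$.
2. Let $U$ be a domain containing $0$, let $Q$ be rigid on $Q(U)$, and let $h\in\mathcal H$ be nonzero. Then there are a disc $\Delta$ with $\bar\Delta\subset Q(U)\setminus\mathcal S$ and branches $z,z':\bar\Delta\to U$ of $Q^{-1}$ such that $h\circ z\not\equiv h\circ z'$.
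3. Let $\Omega\subset\Omega'$ be bounded simply connected domains with $[0,1)\subset\Omega$ and $\mathcal S\cap\Omega'\subset\Omega\cup\{1\}$. If $Q$ is flexible on $\Omega$, it is flexible on $\Omega'$.

*Proof:*

(1) Suppose (2.1) holds. By the polynomial form of Lüroth's theorem (Schinzel, 2000, chapter 1), the field $\mathbb R(Q,h)$ equals $\mathbb R(B)$ for a polynomial $B$, and $Q$ and $h$ are polynomials in $B$. Write $Q=A\circ B$. Since $Q(0)\neq Q(1)$, we may normalize $B(0)=0$ and $B(1)=1$. If $A$ were linear, $h$ would be an affine function of $Q$ vanishing at $0$ and $1$, hence zero. So $\deg A\ge2$.

As $B$ is a rational function of $Q$ and $h$, the germ $f=A^{-1}=B\circ Q^{-1}$ is a rational function of $w$ and $g(w)$. It therefore extends meromorphically to $\Omega$, and $A(f(w))=w$ excludes poles.

Conversely, given $A$, $B$ and $f$, take $h=B^2-B$ and $g=f^2-f$. Then $h'(1)=B'(1)$, which is nonzero because $Q'(1)>0$.

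(2) Otherwise $h$ has a single value $g(w)$ on $U\cap Q^{-1}(w)$ for each $w\in Q(U)\setminus\mathcal S$. This function $g$ is holomorphic, and bounded near $\mathcal S$. It extends to $Q(U)$, contradicting rigidity.

(3) Take a polygonal tree $\mathcal T\subset\Omega'$ through $0$ and all points of $\mathcal S\cap\Omega'$. Choose it inside $\Omega$, except possibly for the endpoint $1$ of the segment $[0,1]$. Along $[0,1)$, $g$ is $h$ composed with the real inverse of $Q$, which is regular at $1$. So the germ $h\circ Q^{-1}$ extends to a neighbourhood of $\mathcal T$.

It can be continued along every path in $\Omega'\setminus\mathcal T$, since this set has no critical values. The fundamental group of $\Omega'\setminus\mathcal T$ is generated by a loop close to $\mathcal T$, along which the function is single-valued. Hence the germ extends to $\Omega'$. ∎

Fix $\tau\ge1$, define $\rho\ge1$ by $Q(\rho)=\tau$, and put

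$$\Lambda=Q(\bar D_{\sqrt\rho}).$$

If $\tau>1$, this is a compact subset of $D_\tau$. If $\tau=1$, it lies in $D_1\cup\{1\}$.

For $w\in D_\tau$, let $u(w)$ be the harmonic measure of $\Lambda$, that is, the probability that planar Brownian motion from $w$ meets $\Lambda$ before leaving $D_\tau$. The function $u$ is continuous and superharmonic, equals $1$ on $\Lambda$, and is harmonic elsewhere. It tends to $0$ on the circle $|w|=\tau$, except at $w=1$ when $\tau=1$. By the maximum and minimum principles, the sets

$$\Omega_t=\{w\in D_\tau:u(w)>t\},\qquad0<t<1,$$

are simply connected domains. Define

$$\kappa(Q,\tau)=\sup\{t\in(0,1):Q\text{ is rigid on }\Omega_t\},\qquad\sup\emptyset=0. \tag{2.2}$$

By part 3 of lemma 2.1 and the monodromy theorem, $\kappa$ is either $0$ or the value of $u$ at a point of $\mathcal S$.

Call $Q$ indecomposable if it is not a composition of two real polynomials of degree at least two. This always holds for prime $M$. For such $Q$, part 1 shows that $\kappa$ is the level at which the continuation of $Q^{-1}$ through the growing domains $\Omega_t$ first meets a branch point, and is $0$ if it meets none.

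A minimum of subharmonic functions is usually not subharmonic. The next lemma gives a case in which it is. It is akin to the potential-theoretic second main theorem of Eremenko and Sodin (1992), and the last step of the proof uses a device of Imbert and Silvestre (2013). We count the constant $-\infty$ as subharmonic.

*Lemma 2.2*

Let $v_1,\dots,v_M$ be subharmonic on a disc. Suppose that, for every real $c$, any two of the sets $\{v_i<c\}$ are equal or disjoint. Then $V=\min_iv_i$ is subharmonic.

*Proof:*

An upper semicontinuous $V$ is subharmonic if and only if $\nabla^2\varphi\ge0$ for every quadratic polynomial $\varphi$ such that $V-\varphi$ has a finite local maximum (Hörmander, 1994, section 3.2). Here $\nabla^2$ is the Laplacian. So let $V\le\varphi$ near $w_0$, with equality at $w_0$.

Suppose first that $\nabla\varphi(w_0)\ne0$. Using $\varphi$ as a local coordinate, choose a neighbourhood $O$ of $w_0$ on which $V\le\varphi$ and for which every set $O\cap\{\varphi<c\}$ is connected. Fix $w_1\in O$ with $\varphi(w_1)<\varphi(w_0)$, and fix $i$ with $v_i(w_1)=V(w_1)$.

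For $c>\varphi(w_1)$, the connected set $O\cap\{\varphi<c\}$ is covered by the open sets $\{v_j<c\}$, which are equal or disjoint. It contains $w_1$, so it lies in $\{v_i<c\}$. Hence $v_i\le\max\{\varphi,\varphi(w_1)\}$ on $O$. Thus $v_i\le\varphi$ near $w_0$, with equality at $w_0$, and so $\nabla^2\varphi\ge0$.

Suppose next that $\nabla\varphi(w_0)=0$ and $\nabla^2\varphi<0$. After adding a small multiple of $|w-w_0|^2$ to $\varphi$, the maximum is strict. In orthonormal coordinates centred at $w_0$, write $\varphi=\varphi(w_0)-\alpha x^2+\beta y^2$ with $\alpha>0$.

For small $\varepsilon>0$, the function $V-\varphi+\varepsilon|x|$ has a local maximum at a nearby point $(x_1,y_1)$. Reflecting if necessary, let $x_1\ge0$. Then $V-(\varphi-\varepsilon x)$ also has a local maximum there, and $\partial_x(\varphi-\varepsilon x)=-2\alpha x_1-\varepsilon\ne0$. The first case gives $\nabla^2\varphi\ge0$, a contradiction. ∎

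## 3. ESTIMATION UNDER AN UNKNOWN EVENT DISTRIBUTION

*Assumption 3*

For given $L>\tau\ge1$, $R$ belongs to the class $\mathcal R=\mathcal R(\tau,L)$ defined by

$$E(\tau^N)\le L,\qquad\Pr(1\le N\le L)\ge1/L .$$

When $\tau=1$, every $N$ that is not identically zero satisfies assumption 3 for some $L$. By Montel's theorem, every sequence in $\mathcal R$ has a subsequence converging locally uniformly on $D_\tau$. The second inequality makes the limit non-constant.

Fix $q^0$, with generating function $Q_0$. Let $\mathcal B_\eta$ be the set of probability vectors $q$ with $|q-q^0|\le\eta$. The local minimax risk is

$$e_n(\eta)=\inf_{\hat q}\ \sup_{q\in\mathcal B_\eta,\ R\in\mathcal R}E|\hat q-q| ,$$

where the infimum is over all estimators based on $Y_1,\dots,Y_n$.

*Theorem 3.1*

Let $q^0$ satisfy assumptions 1 and 2, let $L>\tau\ge1$, and put $\kappa=\kappa(Q_0,\tau)$. For every $\delta>0$ and every sufficiently small $\eta>0$,

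$$n^{-\kappa/2-\delta}\le e_n(\eta)\le n^{-\kappa/2+\delta}\qquad\text{for all large }n .$$

The same bounds hold for the estimation of $\theta$ and, if $\tau>1$, for the estimation of $\lambda$.

*Proof:*

The objects $\rho$, $\Lambda$, $u$, $\Omega_t$ and $\mathcal S$ refer to $Q_0$. Let $\rho_\eta$ be the smallest positive solution of $Q(x)=\tau$ as $q$ ranges over $\mathcal B_\eta$. Then $\rho_\eta\to\rho$ as $\eta\to0$. For $F=\sum_kF_kz^k$ put $\|F\|_\eta^2=\sum_k|F_k|^2\rho_\eta^k$.

Steps 1 to 3 show that, for $0<t<\kappa$ and all small $\eta$,

$$|\tilde q-q|\le\|\tilde R\circ\tilde Q-R\circ Q\|_\eta^{\,t}\qquad(q,\tilde q\in\mathcal B_\eta;\ R,\tilde R\in\mathcal R). \tag{3.1}$$

Step 4 deduces the upper bound. Steps 5 to 7 prove the lower bound.

*Step 1: a limiting subharmonic function.* Suppose (3.1) fails along a sequence $\eta_\nu\to0$, for pairs $(Q_\nu,R_\nu)$ and $(\tilde Q_\nu,\tilde R_\nu)$. Put

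$$F_\nu=\tilde R_\nu\circ\tilde Q_\nu-R_\nu\circ Q_\nu,\qquad|\tilde Q_\nu-Q_\nu|=e^{-tT_\nu}.$$

Then $T_\nu\to\infty$ and $\|F_\nu\|_{\eta_\nu}<e^{-T_\nu}$. Pass to a subsequence along which

$$e^{tT_\nu}(\tilde Q_\nu-Q_\nu)\to h\in\mathcal H\setminus\{0\}$$

and $\tilde R_\nu\to R_*$ locally uniformly on $D_\tau$, with $R_*$ non-constant.

On each compact subset of $G=Q_0^{-1}(D_\tau)$, the functions $F_\nu$ are eventually holomorphic and bounded by $2L$. For $z\in G$ define

$$v(z)=\lim_{r\downarrow0}\ \limsup_{\nu\to\infty}\ \sup_{|\zeta-z|\le r}T_\nu^{-1}\log|F_\nu(\zeta)| .$$

Locally, $v$ is the decreasing limit, as $k\to\infty$, of the upper semicontinuous regularizations of $\sup_{\nu\ge k}T_\nu^{-1}\log|F_\nu|$. It is therefore subharmonic (Ransford, 1995, section 3.4). The Cauchy–Schwarz inequality gives $|F(z)|\le\|F\|_\eta(1-|z|^2/\rho_\eta)^{-1/2}$. Hence

$$v\le0\ \text{ on }G,\qquad v\le-1\ \text{ on }D_{\sqrt\rho}. \tag{3.2}$$

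*Step 2: comparison of branches.* Let $\Delta$ be a disc with $\bar\Delta\subset D_\tau\setminus\mathcal S$. Let $z_1,\dots,z_M$ be the branches of $Q_0^{-1}$ on $\Delta$, and let $z_{\nu,i}$ be the branches of $Q_\nu^{-1}$ that converge uniformly to them. Put $v_i=v\circ z_i$.

By Hurwitz's theorem, $v_i(w)<c$ if and only if, for some $c'<c$, we have $|F_\nu\circ z_{\nu,i}|\le e^{c'T_\nu}$ on a fixed neighbourhood of $w$ for all large $\nu$.

Fix $i,j$ and let $d_\nu=\tilde Q_\nu\circ z_{\nu,i}-\tilde Q_\nu\circ z_{\nu,j}$. The term $R_\nu\circ Q_\nu$ is the same on both branches, so

$$F_\nu\circ z_{\nu,i}-F_\nu\circ z_{\nu,j}=d_\nu I_\nu . \tag{3.3}$$

Here $I_\nu$ is the average of $\tilde R_\nu'$ over the segment joining $\tilde Q_\nu\circ z_{\nu,i}$ to $\tilde Q_\nu\circ z_{\nu,j}$. Thus $I_\nu\to R_*'$ uniformly on $\Delta$.

The points $(z_{\nu,i}(w),z_{\nu,j}(w))$, $w\in\Delta$, are distinct and lie on one irreducible component of the curve $Q_\nu(x)=Q_\nu(y)$. By Bézout's theorem, $d_\nu$ is constant or takes no value more than $M^2$ times.

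Cartwright (1935) showed that a function $\sum a_k\zeta^k$ on $D_1$ taking no value more than $p$ times is bounded in modulus by $C(p)(1-|\zeta|)^{-2p}\max_{k\le p}|a_k|$. Combine this with a Möbius map and Cauchy's inequalities. For any closed discs $\Delta',\Delta''\subset\Delta$ of positive radius we obtain

$$\sup_{\Delta''}|d_\nu|\le C\sup_{\Delta'}|d_\nu|, \tag{3.4}$$

with $C$ independent of $\nu$.

Suppose that $\{v_i<c\}$ and $\{v_j<c\}$ share a point. Near it choose $\Delta'$ on which $R_*'$ has no zero. By (3.3) and (3.4), for some $c'<c$,

$$d_\nu=O(e^{c'T_\nu})\quad\text{locally uniformly on }\Delta. \tag{3.5}$$

Using (3.3) again, we see that the two sets coincide. So lemma 2.2 applies to $v_1,\dots,v_M$.

*Step 3: propagation.* By step 2,

$$V(w)=\min\{v(z):Q_0(z)=w\}$$

is subharmonic on $D_\tau\setminus\mathcal S$. Since $V\le0$, it extends subharmonically to $D_\tau$. By (3.2), $V\le-1$ on the connected open set $Q_0(D_{\sqrt\rho})\setminus\mathcal S$. Such a set is non-thin at every point of its closure (Ransford, 1995, section 3.8), so $V\le-1$ on $\Lambda\cap D_\tau$.

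Apply the maximum principle to $V+u$ on $D_\tau\setminus\Lambda$. When $\tau=1$ the single boundary point $1$ may be ignored, as $V+u$ is bounded above. This gives $V\le-u$, and hence $V<-t$ on $\Omega_t$.

Let $U$ be the component of $Q_0^{-1}(\Omega_t)$ containing $0$. Since $Q_0$ is proper, $Q_0(U)=\Omega_t$. If $\bar\Delta\subset\Omega_t\setminus\mathcal S$, the open sets $\{v_i<-t\}$ cover $\Delta$ and are equal or disjoint. Each is therefore empty or all of $\Delta$.

It follows that $\{v<-t\}$ is open and closed in the connected set $U\setminus Q_0^{-1}(\mathcal S)$. It is non-empty by (3.2), so $v<-t$ throughout that set.

Since $t<\kappa$, part 2 of lemma 2.1 gives a disc $\Delta$ and branches $z_i,z_j$ into $U$ with $h\circ z_i\not\equiv h\circ z_j$. For this pair,

$$e^{tT_\nu}d_\nu\to h\circ z_i-h\circ z_j\not\equiv0 .$$

But (3.5) with $c=-t$ gives $e^{tT_\nu}d_\nu\to0$. This contradiction proves (3.1).

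*Step 4: the estimator.* Let $\hat P(z)=n^{-1}\sum_iz^{Y_i}$. Then $E\|\hat P-P\|_\eta^2\le P(\rho_\eta)/n\le L/n$. Choose $(\hat q,\hat R)\in\mathcal B_\eta\times\mathcal R$ to minimize $\|\hat R\circ\hat Q-\hat P\|_\eta$ to within $n^{-1/2}$. By (3.1) and Jensen's inequality,

$$E|\hat q-q|\le(2\sqrt L+1)^t\,n^{-t/2}.$$

Since $t<\kappa$ is arbitrary, this is the upper bound when $\kappa>0$. When $\kappa=0$, take $\hat q=q^0$.

For the means use

$$\hat\theta=\sum_jj\hat q_j,\qquad\hat\lambda=\bar Y/\hat\theta. \tag{3.6}$$

The bound for $\hat\theta$ is immediate. Since $\hat\theta\ge1$, we have $|\hat\lambda-\lambda|\le|\bar Y-\lambda\theta|+\lambda|\hat\theta-\theta|$. If $\tau>1$, then $\lambda$ and $\operatorname{Var}(Y_1)$ are bounded over the model, and the bound for $\hat\lambda$ follows.

*Step 5: two alternatives.* The class $\mathcal R$ contains $N\equiv1$ and the nearby Bernoulli laws. These regular parametric submodels give lower bounds of order $n^{-1/2}$ for $q$, $\theta$ and $\lambda$, which settles the case $\kappa=1$.

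Now let $\kappa<1$ and, until step 7, $\tau>1$. Fix $t>\kappa$ and $\gamma>0$ with $t+\gamma<1$. Apply part 1 of lemma 2.1 at a level between $\kappa$ and $t$. We obtain $h=g\circ Q_0$ with $h'(1)\ne0$ and with $g$ holomorphic and bounded on $\Omega_t$. Also $g(1)=0$ and $g(\bar w)=\overline{g(w)}$.

The ring $\{u<1\}$ has a conformal map $\Phi$ onto an annulus $\{1<|\zeta|<e^\ell\}$, with $|\Phi|=e^{\ell(1-u)}$. By reflection, $\Phi$ extends across $|w|=\tau$. Make the following choices in order:

- $\tau_1>\tau$ such that $e^\ell\le|\Phi|\le e^{\ell(1+\gamma)}$ for $\tau\le|w|\le\tau_1$;
- $s>\sqrt\rho$ such that $Q_0(\bar D_s)\subset\Omega_{1-\gamma}$;
- $\sigma\in(\rho,s^2)$;
- $\tau_0$ with $\tau<\tau_0<\min\{\tau_1,Q_0(\sigma)\}$.

Let

$$R_0(w)=(1-\beta)w+\beta\,\frac{\tau_0-1}{\tau_0-w}, \tag{3.7}$$

with $\beta>0$ so small that both inequalities in assumption 3 are strict. For a small constant $c_0>0$, put

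$$K=\Big\lceil\frac{\log n}{2\ell}\Big\rceil,\qquad\varepsilon=c_0e^{-\ell K(t+\gamma)},\qquad Q_\varepsilon=Q_0+\varepsilon h,$$

$$\psi(w)=R_0(w+\varepsilon g(w))-R_0(w).$$

Below, $c$ and $C$ are positive constants independent of $n$ and $c_0$. For large $n$ we have $Q_\varepsilon\in\mathcal B_\eta$ and $|\psi|\le C\varepsilon$ on $\Omega_t$. Moreover,

$$R_0\circ Q_\varepsilon=(R_0+\psi)\circ Q_0\quad\text{on }\bar D_s. \tag{3.8}$$

We approximate $\psi$ by a function holomorphic on $\bar D_{\tau_1}$, in the classical manner (compare Walsh, 1969). On $\{t<u<1\}$ there is a Laurent expansion $\psi=\sum_{k\in\mathbb Z}a_k\Phi^k$. Its coefficients satisfy $|a_k|\le C\varepsilon e^{-\ell k(1-t)}$ for $k\ge0$ and $|a_k|\le C\varepsilon$ for $k<0$. Let $\psi_+$ be the sum over $k>K$ and $\psi_-$ the sum over $k\le K$.

On the analytic Jordan curve $\Gamma=\{u=1-\gamma\}$,

$$|\psi_+|\le C\varepsilon e^{-\ell K(1-t-\gamma)}\le Cc_0n^{-1/2}.$$

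The function $\psi_-$ is holomorphic from $\Gamma$ out to the circle $|w|=\tau_1$, on which

$$|\psi_-|\le C\varepsilon e^{\ell K(t+\gamma)}=Cc_0.$$

Put

$$I(w)=\frac1{2\pi i}\int_\Gamma\frac{\psi_+(\xi)}{\xi-w}\,d\xi,\qquad f=\begin{cases}\psi-I&\text{inside }\Gamma,\\ \psi_--I&\text{outside }\Gamma.\end{cases}$$

The jump of $I$ across $\Gamma$ is $\psi_+$, so $f$ is holomorphic on $\bar D_{\tau_1}$. By the two bounds above and the maximum principle,

$$|f|\le Cc_0\ \text{ on }\bar D_{\tau_1},\qquad|f-\psi|\le Cc_0n^{-1/2}\ \text{ on }Q_0(\bar D_s). \tag{3.9}$$

Replace $f(w)$ by $\{f(w)+\overline{f(\bar w)}\}/2$, and then subtract its value at $1$. Since $\psi(1)=0$, (3.9) is preserved.

The Taylor coefficients of $f$ are now real and at most $Cc_0\tau_1^{-k}$ in modulus, while those of $R_0$ are at least $c\tau_0^{-k}$. Hence $R_1=R_0+f$ belongs to $\mathcal R$ if $c_0$ is small.

*Step 6: the testing bound.* Let $p_k^{(0)}$ and $p_k^{(1)}$ be the coefficients of $R_0\circ Q_\varepsilon$ and $R_1\circ Q_0$. By (3.8) and (3.9),

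$$|p_k^{(1)}-p_k^{(0)}|\le Cc_0n^{-1/2}s^{-k}. \tag{3.10}$$

The coefficients $b_k$ of $(1-Q_\varepsilon/\tau_0)^{-1}$ are bounded away from zero for $k<M$. For $k\ge M$ they satisfy

$$b_k=\tau_0^{-1}\sum_{j=1}^M(q_j^0+\varepsilon h_j)\,b_{k-j}.$$

Since $Q_\varepsilon(\sigma)\ge\tau_0$ for large $n$, induction gives $b_k\ge c\sigma^{-k}$. So $p_k^{(0)}\ge c\sigma^{-k}$, and

$$\sum_k\frac{(p_k^{(1)}-p_k^{(0)})^2}{p_k^{(0)}}\le\frac{Cc_0^2}{n}\sum_k\Big(\frac\sigma{s^2}\Big)^k=O(1/n).$$

The chi-squared divergence between the laws of the two samples is therefore bounded.

The two values of $q$ differ by $\varepsilon|h|$, and those of $\theta$ by $\varepsilon|h'(1)|$. By (3.10) and $s>1$, the two values of $E(Y_1)$ differ by $O(n^{-1/2})=o(\varepsilon)$. Both are at least $1/L$, so the two values of $\lambda=E(Y_1)/\theta$ differ by at least $c\varepsilon$.

Le Cam's two-point bound (Tsybakov, 2009, theorem 2.2) shows that each of the three risks is at least a constant times $n^{-(t+\gamma)/2}$. Take $t+\gamma$ close to $\kappa$.

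*Step 7: the case $\tau=1$.* For $1<\tau'<L$ we have $\mathcal R(\tau',L)\subset\mathcal R(1,L)$. It is therefore enough to show that $\limsup_{\tau'\downarrow1}\kappa(Q_0,\tau')\le\kappa$. Use primes for the objects belonging to $\tau'$.

As $\tau'\downarrow1$, the compact sets $\Lambda'$ decrease to $\Lambda$. The Brownian exit times from $D_{\tau'}$ decrease almost surely to the exit time from $D_1$. A path started at $w\neq1$ almost surely avoids $1$. Hence $u'\downarrow u$ on $D_1$, and $u'(w)\to0$ if $|w|=1$ and $w\ne1$.

Take $t\in(\kappa,1)$ different from the values of $u$ on $\mathcal S\cap D_1$. For $\tau'$ near $1$ we have $\Omega_t\subset\Omega_t'$ and $\mathcal S\cap\Omega_t'\subset\Omega_t\cup\{1\}$. By part 3 of lemma 2.1, $Q_0$ is flexible on $\Omega_t'$. Thus $\kappa(Q_0,\tau')\le t$, which completes the proof. ∎

If $Q_0$ is flexible on a disc larger than $D_\tau$, even local identification fails.

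*Theorem 3.2*

Let $q^0$ satisfy assumptions 1 and 2, and let $Q_0$ be flexible on $D_{\tau_2}$ for some $\tau_2>\tau$. Then there are $q\ne q^0$ arbitrarily close to $q^0$, and $R_0,R_1\in\mathcal R$, such that $R_0\circ Q=R_1\circ Q_0$.

*Proof:*

Choose $\tau<\tau_0<\tau_1<\tau_2$. Take $h$ and $g$ from (2.1), and $R_0$ as in (3.7). Put $Q=Q_0+\varepsilon h$ and $R_1(w)=R_0(w+\varepsilon g(w))$. Then $R_0\circ Q=R_1\circ Q_0$ and $R_1(1)=1$.

By Rouché's theorem, for small $\varepsilon$ the function $R_1$ has exactly one pole in $\bar D_{\tau_1}$, which is simple and real. As $\varepsilon\to0$, its position and residue tend to those of $R_0$, and the regular part tends to $(1-\beta)w$ uniformly on $\bar D_{\tau_1}$. Since $\tau_0<\tau_1$, Cauchy's inequalities show that all coefficients of $R_1$ are positive for small $\varepsilon$. The strict inequalities in assumption 3 persist, so $R_1\in\mathcal R$. ∎

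For every $M$ and $\tau$, theorem 3.2 applies to a non-empty open set of compounding distributions. Indeed, if $q_1^0$ is close to $1$, Rouché's theorem extends $Q_0^{-1}$ to $D_{\tau+1}$.

## 4. ASYMPTOTICALLY NORMAL ESTIMATION OF THE COMPOUNDING DISTRIBUTION

### 4.1 *General approach*

Suppose that $Q(z)=Q(z')$ and that both points lie inside the disc of convergence of $P$. Then $E(z^{Y_1}-z'^{\,Y_1})=0$, whatever the event distribution. We use such identities as estimating equations.

Let $m(y,\tilde q)$ take values in a real separable Hilbert space, where $\tilde q$ ranges over an open subset of the hyperplane $\sum_j\tilde q_j=1$. Write

$$\bar m(\tilde q)=n^{-1}\sum_im(Y_i,\tilde q),\qquad\mu(\tilde q)=E\,m(Y_1,\tilde q).$$

The following lemma is standard.

*Lemma 4.1*

Suppose that $m(y,\cdot)$ is twice continuously differentiable near the true $q$. Suppose also that it and its first two derivatives are bounded there by a function of $y$ that is square integrable under the law of $Y_1$. Let $\mu(q)=0$, and let $J=D\mu(q)$ be injective.

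If $\hat q$ is consistent and the gradient of $\|\bar m\|^2$ at $\hat q$ is $o_p(n^{-1/2})$, then

$$\sqrt n(\hat q-q)=-(J^*J)^{-1}J^*\sqrt n\,\bar m(q)+o_p(1), \tag{4.1}$$

which is asymptotically normal with mean zero. If also $E(N^2)<\infty$, then $\hat q$ and the estimators (3.6) are jointly asymptotically normal at rate $n^{-1/2}$.

*Proof:*

By the law of large numbers and Taylor's theorem, $D\bar m(\hat q)=J+o_p(1)$ and $\bar m(\hat q)=\bar m(q)+(J+o_p(1))(\hat q-q)$. Also $\|\bar m(q)\|=O_p(n^{-1/2})$. Substituting into $D\bar m(\hat q)^*\bar m(\hat q)=o_p(n^{-1/2})$ gives (4.1). The rest follows from the central limit theorem and the delta method. ∎

*Theorem 4.1*

Let $q^0$ satisfy assumptions 1 and 2, and let $Q_0$ be rigid on $Q_0(D_{\sqrt\rho})$. Then there are $\eta>0$ and an estimator $\hat q$ for which the conclusions of lemma 4.1 hold whenever $|q-q^0|<\eta$ and $R\in\mathcal R$.

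*Proof:*

Apply part 2 of lemma 2.1 at most $M-1$ times. This gives discs $\Delta_k$ and branches $z_k,z_k'$ of $Q_0^{-1}$, mapping $\bar\Delta_k$ into some $D_s$ with $s^2<\rho$, such that $h\mapsto(h\circ z_k-h\circ z_k')_k$ is injective on $\mathcal H$.

For $\tilde q$ near $q^0$, let $\tilde z_k,\tilde z_k'$ be the corresponding branches of $\tilde Q^{-1}$. Put

$$m(y,\tilde q)=(\tilde z_k^{\,y}-\tilde z_k'^{\,y})_k\in\bigoplus_kL^2(\Delta_k).$$

For small $\eta$ we have $s^2<\rho_\eta$, so $C(1+y)^2s^y$ is a square integrable bound of the required kind on $\mathcal B_\eta$.

Let $h=\tilde Q-Q$. The $k$th component of $\mu(\tilde q)$ is

$$R(w-h(\tilde z_k))-R(w-h(\tilde z_k'))=-R'(w)\{h(z_k)-h(z_k')\}+O(\eta|h|),$$

uniformly over $R\in\mathcal R$. No limit of members of $\mathcal R$ is constant. By compactness, the vector of main terms therefore has norm at least $c|h|$, uniformly in $R$. So, for small $\eta$,

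$$\|\mu(\tilde q)\|\ge\tfrac12c\,|\tilde q-q|\qquad\text{on }\mathcal B_\eta .$$

In particular $J$ is injective. Let $\hat q$ minimize $\|\bar m\|$ over $\mathcal B_\eta$. It is consistent by the uniform law of large numbers, so it is an interior point with probability tending to one. Lemma 4.1 now applies. ∎

For indecomposable $Q_0$, the condition in theorem 4.1 is sharp up to a boundary case. Let $s_0$ be the radius of the largest disc about $0$ on which $Q_0$ is injective. If $s_0<\sqrt\rho$, the condition holds by lemma 2.1.

If $s_0>\sqrt\rho$, then $\kappa<1$, and theorem 3.1 excludes a local minimax rate of $n^{-1/2}$. To see this for $\tau>1$, note that $Q_0^{-1}$ is holomorphic near the closed Jordan domain $\Lambda$, to which $\Omega_t$ shrinks as $t\uparrow1$. For $\tau=1$, use $\kappa(Q_0,1)\le\kappa(Q_0,\tau')$ with $\tau'$ slightly above $1$.

### 4.2 *Estimation when the generating function of N is entire*

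For Poisson, binomial and all other event distributions with $R$ entire, no localization is needed. Let

$$\Theta=\Big\{\tilde q\in\mathbb R^M:\ \sum_j\tilde q_j=1,\ \tilde q_M>0\Big\}.$$

Divide $z^y$ by $\tilde Q(z)-w$, and let $m(y,\tilde q)(w)$ be the vector of coefficients of $z,\dots,z^{M-1}$ in the remainder. Regard it as an element of $L^2([0,1];\mathbb R^{M-1})$. Let $\hat q$ minimize

$$n\|\bar m(\tilde q)\|^2+|\tilde q|^2+1/\tilde q_M \tag{4.2}$$

over $\Theta$. A minimizer exists, because the penalty has compact sublevel sets.

Uniqueness of polynomial right factors of entire functions was studied by Baker and Gross (1968). Positivity allows a short direct argument here.

*Theorem 4.2*

Suppose that assumption 1 holds and that $R$ is entire and non-constant. Then the conclusions of lemma 4.1 hold for the minimizer of (4.2). The vector $(\hat q_j/\hat q_M)_{j<M}$ has influence function

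$$\frac{\int_0^1R'(w)\,m(y,q)(w)\,dw}{q_M\int_0^1R'(w)^2\,dw}. \tag{4.3}$$

*Proof:*

The remainder of an entire function $F$ on division by $\tilde Q-w$ is

$$\frac1{2\pi i}\int_{|\xi|=s}\frac{F(\xi)}{\tilde Q(\xi)-w}\,\frac{\tilde Q(\xi)-\tilde Q(z)}{\xi-z}\,d\xi$$

for all large $s$. So, on each compact subset of $\Theta$, $m$ and its first two derivatives are bounded by some $Cs^y$, which is square integrable. Also $\mu(\tilde q)(w)$ lists the non-constant coefficients of the remainder of $P$, and is entire in $w$. In particular $\mu(q)=0$.

We show that $\mu$ has no other zero. Suppose that $\mu(\tilde q)=0$ with $\tilde q\ne q$. Then the remainder of $P$ is constant for every complex $w$, so $P$ is constant on every fibre of $\tilde Q$. Both polynomials vanish at $0$ and equal $1$ at $1$. Therefore, as $z\to\infty$,

$$\frac{\tilde Q(z)}{Q(z)}=\frac{\tilde q_M}{q_M}\{1+az^{-k}+O(z^{-k-1})\},$$

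with $a\ne0$ real and $1\le k<M$.

Let $\omega=e^{2\pi i/M}$. For large $x>0$, choose $y_1\sim\omega x$, $y_2\sim\omega x$ and $y_3\sim x$ such that

$$\tilde Q(y_1)=\tilde Q(x),\qquad Q(y_2)=Q(x),\qquad\tilde Q(y_3)=\tilde Q(y_2).$$

Then $P(y_1)=P(y_3)=P(x)$, while

$$\frac{Q(y_1)}{Q(x)}=1+\frac{a(1-\omega^{-k})+o(1)}{x^k},\qquad\frac{Q(y_3)}{Q(x)}=1-\frac{a(1-\omega^{-k})+o(1)}{x^k}.$$

Since $\operatorname{Re}(1-\omega^{-k})>0$, one point $y\in\{y_1,y_3\}$ has $|Q(y)|<Q(x)$. For that point, $|P(y)|\le R(|Q(y)|)<P(x)$, a contradiction.

The value of (4.2) at $q$ is $O_p(1)$. Hence $\hat q$ is tight in $\Theta$ and $\|\bar m(\hat q)\|=O_p(n^{-1/2})$. The uniform law of large numbers on compact sets gives consistency. The first-order condition then shows that the gradient of $\|\bar m\|^2$ at $\hat q$ is $O_p(1/n)$.

Finally, the remainder of $R\circ(Q+\varepsilon h)$ on division by $Q+\varepsilon h-w$ is constant in $z$ for all small $\varepsilon$. Differentiating at $\varepsilon=0$ gives

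$$(Jh)(w)=-R'(w)\,(h_j-h_Mq_j/q_M)_{j<M}.$$

In the coordinates $(q_j/q_M)_{j<M}$, this is multiplication by $-q_MR'(w)$. So $J$ is injective, and (4.1) becomes (4.3). ∎

### 4.3 *Estimation for summands with two values*

Let $Q(z)=(1-a)z+az^2$, with $0<a<1$. Its critical point and critical value are

$$z_*=-\frac{1-a}{2a},\qquad w_*=-\frac{(1-a)^2}{4a}.$$

Here $Q$ is rigid on $\Omega_t$ exactly when $w_*\in\Omega_t$. Thus $\kappa=u(w_*)$ if $|w_*|<\tau$, and $\kappa=0$ otherwise. Also $s_0=|z_*|$. For $\tau=1$ the preceding theorems give the following.

| Value of $a$ | Local estimation of $a$ under assumption 3 |
|---|---|
| $a>1/3$ | asymptotically normal at rate $n^{-1/2}$ |
| $a=1/3$ | minimax risk $n^{-1/2+o(1)}$ |
| $3-2\sqrt2<a<1/3$ | minimax risk $n^{-u(w_*)/2+o(1)}$, with $0<u(w_*)<1$ |
| $a=3-2\sqrt2$ | no polynomial minimax rate |
| $a<3-2\sqrt2$ | not identified |

*Remark 4.1*

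Theorems 3.1 and 4.1 are local: their estimators use the neighbourhood $\mathcal B_\eta$ and the constants in assumption 3. Theorem 3.1 determines the power of $n$, but not factors of smaller order. The estimator in theorem 4.2 uses only $M$. We make no claim of asymptotic efficiency.

## SUMMARY

*Random sums with an unknown event distribution: the exact local minimax exponent for summands with support {1, …, M}*

Independent copies of $X_1+\dots+X_N$ are observed. The $X_i$ have support $\{1,\dots,M\}$, $M\ge2$. The law of $N$ is unknown apart from the bounds $E(\tau^N)\le L$ and $\Pr(1\le N\le L)\ge1/L$, with $L>\tau\ge1$. At every such summand distribution, the local minimax risk is $n^{-\kappa/2+o(1)}$, where $\kappa$ is zero or a harmonic measure at a critical value of its generating function. The same exponent holds for $E(X_i)$ and, when $\tau>1$, for $E(N)$. Parametric rates, slower polynomial rates and non-identification each occur on open sets. If $M$ is the known largest summand and $N$ has a non-constant entire generating function, a single estimator is asymptotically normal without localization.
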